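# Autonomous Exploration of Exponentially Many States: Near-Optimal Algorithms for Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Ma and Du (2022) showed that autonomous exploration and multi-goal stochastic shortest path cost about $LSA/\varepsilon^2$ steps, where $S$ is the number of states within radius $L$. In high-dimensional environments $S$ is exponentially large. We determine what can replace it when the agent is given an arbitrary class $\mathcal M$ containing the true stochastic dynamics.

In every MDP with a reset action, $\widetilde O(LA\log|\mathcal M|/(\beta\varepsilon^2))$ steps suffice to explore up to an obstacle that makes up at most a $\beta$ fraction of the mastered states at every radius. For multi-goal stochastic shortest path, $\widetilde O(L\kappa A\log|\mathcal M|/(\alpha\varepsilon^2))$ steps suffice to match every routing of congestion $\kappa$ on all but an $\alpha$ fraction of start–goal pairs. Both bounds are polylogarithmic in the number of states, and both are minimax-optimal up to logarithmic factors. They need no rank, eluder or coverability assumption, and they hold in classes where reaching one prescribed goal takes exponential time.

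## 1 Introduction

In autonomous exploration (AX), introduced by Lim and Auer (2012), an agent starts at a state $s_0$ of a large unknown environment. It must find the states that it can incrementally reach in $L$ expected steps, and learn a policy for each. The aim is to pay for the neighborhood of $s_0$ and not for the whole environment.

The neighborhood itself is usually too large. Cai et al. (2022) obtain a nearly minimax-optimal algorithm when its size grows like $L^d$, but their cost is then exponential in the dimension $d$. Function approximation does not by itself help. If a large region is entered through one unknown state out of $S$, then $\log S$ bits describe the dynamics, and yet $\Omega(S)$ steps are needed to find the entrance.

We show that such thin entrances are the only statistical obstruction, and we determine their price. For any model class, an agent can master everything that does not lie behind a thin set. It may thereby learn to reach exponentially many states that it has never seen.

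**Related Work.** Tabular AX was studied by Lim and Auer (2012), Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023). All their bounds are at least linear in the number of explored states (Table 1). Tarbouriech et al. (2022) treat multi-goal exploration in tabular and linear mixture MDPs. Zhu and Zhang (2023) allow general function classes, but assume an offline dataset that already covers the optimal policy.

Guarantees for online exploration with general classes rely on quantities such as eluder dimension (Russo and Van Roy, 2013), Bellman rank (Jiang et al., 2017) or coverability (Xie et al., 2023; Amortila et al., 2024). These make each individual task learnable, so they cannot explain our results (Prop. 4.3). In particular, $S$ states that are reachable in $L$ expected steps force coverability $\Omega(S/L)$.

Spreading the state distribution is an established idea (Hazan et al., 2019; Pong et al., 2020). Search in exponentially large trees without bottlenecks goes back to Aldous and Vazirani (1994). Our congestion is the controlled analogue of the multicommodity flow parameter of Sinclair (1992).

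| Result | Setting | Steps (leading term) |
|---|---|---|
| Tarbouriech et al. (2020) | tabular AX | $\widetilde O(L^3S_{(1+\varepsilon)L}^2A/\varepsilon^2)$ |
| Cai et al. (2022) | tabular AX and multi-goal SSP | $\widetilde O(LS_{2L}A/\varepsilon^2)$ |
| Chen et al. (2023) | tabular AX, branching factor $\Gamma$ | $\widetilde O(LS_{(1+\varepsilon)L}\Gamma A/\varepsilon^2)$ |
| **Thms. 3.2 and 4.1** | AX, any class, obstacle density $\beta$ | $\widetilde\Theta(LAD/(\beta\varepsilon^2))$ |
| **Thms. 3.4 and 4.2** | multi-goal SSP, any class, congestion $\kappa$ | $\widetilde\Theta(L\kappa AD/(\alpha\varepsilon^2))$ |

*Table 1. Here $S_\ell$ counts the incrementally $\ell$-controllable states, $A$ counts the actions, $D$ bounds $\ln|\mathcal M|$, and $\varepsilon$ is the relative accuracy. The last two rows allow exceptional goals, which is unavoidable.*

### 1.1 Contributions

1. We give an AX algorithm for every MDP with a reset action and every realizable model class. It replaces $S$ in the tabular rate by $D/\beta$. On $d$-dimensional lattices it learns near-optimal policies for most states at a cost polynomial in $d$.
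2. We give an algorithm for multi-goal stochastic shortest path (SSP) that replaces $S$ by $\kappa D/\alpha$. It starts from a single state and is given no exploratory policy.
3. We prove matching lower bounds. We also show that most goals together can be exponentially cheaper than one given goal. In the tabular problem the two have the same minimax cost up to logarithms.

### 1.2 Main Difficulties and Technique Overview

**Self-Confirming Models.** Optimism fails here, because exponentially many models can each promise a different hidden entrance. We instead compute an experiment inside an estimated model $\bar P$ and look for a $\bar P$ that predicts its own experiment correctly. This follows the template of Foster et al. (2021) and Amortila et al. (2024). The new task is to design experiments that certify something useful when most policies cannot be covered.

**Harmonic Weights.** For AX, we list the states of $\bar P$ in Dijkstra order and give the $i$-th state weight $1/i$. The total weight is logarithmic, and a set of small weight is sparse in every prefix of the list. A logarithmic design with these weights localizes the model error. After a set of small weight is removed, $\bar P$ is accurate for *every* policy restricted on the rest.

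**Water-Filling.** For multi-goal SSP, the agent must get from a point mass to the goal distribution, although their density ratio is exponential. We halve the permitted density repeatedly. If the mass cannot spread further in $\bar P$, it is trapped in a set that is already well sampled. A low-congestion routing leaves this set in the true MDP, so $\bar P$ has an error that the experiment detects.

## 2 Preliminaries

**Notations.** We write $a\wedge b=\min(a,b)$, and $|\mu|$ for the mass of a measure. The squared Hellinger distance is $h^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. Throughout, $L,\kappa,D\ge1$, $\varepsilon,\alpha,\beta\in(0,1]$ and $\delta\in(0,1/2]$.

**Markov Decision Process.** The state space $\mathcal S$ is finite, there are $A$ actions, and each step costs one. The agent starts at $s_0$ and does not know the transition kernel $P$.

**Assumption 2.1.** The agent knows a finite class $\mathcal M$ of kernels with $P\in\mathcal M$ and $\ln|\mathcal M|\le D$. In each of them, a known action RESET leads from every state to $s_0$.

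Policies may be randomized and history-dependent. Let $V^\pi_g(s)$ be the expected time for $\pi$ to reach $g$ from $s$. A policy is *restricted on* $X$ if it plays RESET outside $X$, and $V^*_{X,g}$ is the optimal value among these policies. When $V^*_{X,g}(s_0)$ is finite, one stationary policy attains this value from all states (Bertsekas and Tsitsiklis, 1991). A bar denotes a quantity computed in an estimated kernel $\bar P$.

**Incrementally Controllable States.**

**Definition 2.2.** For $B\subseteq\mathcal S$, let $\mathcal S^\to_\ell(B)$ be the smallest set $Y\ni s_0$ that contains every $g$ with $V^*_{Y\setminus B,g}(s_0)\le\ell$.

The smallest set exists because sets with this property are closed under intersection. It is the incrementally $\ell$-controllable set when the states of $B$ are dead ends. For $B=\emptyset$ it is the usual set $\mathcal S^\to_\ell$ (Chen et al., 2023, Lemma 1), whose size we denote by $S_\ell$.

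**Autonomous Exploration.** An algorithm outputs a set $\mathcal K$ and policies $\{\pi_g\}_{g\in\mathcal K}$. The states it has *mastered* at radius $\ell$ are
$$\mathcal K_\ell=\{g\in\mathcal K:V_g^{\pi_g}(s_0)\le\ell\}.$$

**Definition 2.3.** The output is *$(\varepsilon,\beta,L)$-correct* if there is one set $B\not\ni s_0$ such that, for all $\ell\in[0,L]$,
$$\mathcal S^\to_\ell(B)\setminus B\subseteq\mathcal K_{(1+\varepsilon)\ell}
\qquad\text{and}\qquad
|\mathcal S^\to_\ell(B)\cap B|\le\beta\,|\mathcal K_{(1+\varepsilon)\ell}|.$$

The first condition asks for AX at every radius, up to the obstacle $B$. The second allows one obstacle state for every $1/\beta$ states mastered at that radius. It prevents $B$ from simply enclosing $s_0$.

**Multi-Goal Stochastic Shortest Path.** The agent knows a goal distribution $\rho$ with $\rho(s_0)>0$, such as the uniform distribution on $\mathcal S$.

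**Definition 2.4.** An *$(L,\kappa)$-routing* assigns to each $s,g\in\operatorname{supp}\rho$ a policy $\sigma_{s,g}$, run from $s$ until it reaches $g$, such that under $P$:

- after any history of positive probability, the expected remaining time is at most $L$;
- for independent $s,g\sim\rho$, the expected number of actions taken at any state $x$ is at most $\kappa\rho(x)$.

**Plans.** A *plan* of duration $T$ draws a random seed, which fixes its initial state, and takes at most $T$ actions. Its actions and its decision to stop are functions of the seed and the history. Let $\mathbb P_Q^\pi$ be the joint law of seed and trajectory under kernel $Q$. When $\bar P$ is clear, we write
$$h^2(\pi)=h^2(\mathbb P^\pi_P,\mathbb P^\pi_{\bar P}).$$
Since the seed is recorded, $h^2$ of a mixture of plans is the corresponding average.

## 3 Algorithms and Sample Complexity Bounds

Both algorithms have two components. The first is an estimation routine. The second is a *design*, which maps each kernel $\bar P$ to a plan $\Pi(\bar P)$ starting at $s_0$.

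### 3.1 Finding a Self-Confirming Model

Let $q$ be a distribution on $\mathcal M$ and fix $(s,a)$. For a distribution $p$ on $\mathcal S$, let $\operatorname{rad}(p)$ be the least $r$ with $q\{Q:h(Q_{s,a},p)\le r\}>1/2$. The *median kernel* of $q$ uses at each $(s,a)$ a minimizer of $\operatorname{rad}$ over $\{Q_{s,a}:Q\in\mathcal M\}$. It has a RESET action, but need not belong to $\mathcal M$.

> **Algorithm 1: Confirm$(\Pi,\zeta,\delta)$**
>
> 1. Set $R=\lceil\log_2(3/\delta)\rceil$, $D'=D+\ln(3R/\delta)$ and $K=\lceil4000D'/\zeta\rceil$. Let $q_1$ be uniform on $\mathcal M$.
> 2. For $k=1,\dots,K$, let $\bar P_k$ be the median kernel of $q_k$. Reset, run $\pi^k=\Pi(\bar P_k)$ and observe the outcome $o_k$. Set $q_{k+1}(Q)\propto q_k(Q)\,\mathbb P_Q^{\pi^k}(o_k)^{1/2}$.
> 3. Draw $R$ indices independently and uniformly from $\{1,\dots,K\}$. For each drawn $k$, run $\pi^k$ for $K$ fresh episodes, and let $\widetilde P_k\in\mathcal M$ maximize their likelihood.
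> 4. Return the drawn $\bar P_k$ that minimizes $h(\mathbb P^{\pi^k}_{\widetilde P_k},\mathbb P^{\pi^k}_{\bar P_k})$.

**Lemma 3.1.** Algorithm 1 runs $O(D\zeta^{-1}\ln^2(1/\delta))$ episodes. With probability at least $1-\delta$, its output satisfies $h^2(\Pi(\bar P))\le\zeta$.

The square-root update is tempered aggregation (Zhang, 2006; Chen et al., 2022). The median is the metric median used by Hsu and Sabato (2016). Combining them gives a stationary kernel without losing a factor of the horizon.

### 3.2 Autonomous Exploration

Set
$$k_0=\lceil\log_2(24/\varepsilon)\rceil,\qquad H=k_0\lceil8L\rceil,\qquad \eta=\frac{\varepsilon^2}{1728k_0}.$$

> **Algorithm 2: Harmonic exploration**
>
> *Design, given $\bar P$.*
>
> 1. Set $x_1=s_0$ and $v_1=0$, and write $X_i=\{x_1,\dots,x_i\}$. Let $x_i$ minimize $\bar V^*_{X_{i-1},g}(s_0)$ over $g\notin X_{i-1}$, with minimum $v_i$. Continue while such a state exists with $v_i\le(1+\varepsilon/3)L$. Call the resulting list $\mathcal K=X_N$, and put $\phi=\sum_{i\le N}1/i$.
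> 2. Let $\pi_i$ follow a stationary policy attaining $\bar V^*_{X_{i-1},x_i}$, stopping at $x_i$ or after $k_0\lceil4v_i\rceil$ steps. The plan $\pi_1$ stops immediately.
> 3. Among plans of duration $2H$ from $s_0$, let $\pi_{\log}$ maximize $\sum_{i\le N}\sum_a i^{-1}\ln\mu^\pi(x_i,a)$. Here $\mu^\pi(x,a)$ is the expected number of plays of $(x,a)$ under $\bar P$.
> 4. The plan $\Pi(\bar P)$ runs $\pi_{\log}$ with probability $1/2$, and each $\pi_i$ with probability $1/(2i\phi)$.
>
> *Learning.* Run Confirm with $\zeta=\beta\eta/(4000A\ln(e|\mathcal S|))$. Output the list $\mathcal K$ of the returned kernel. The policy for $x_i$ repeats $\pi_i$, with a RESET after each failure.

Step 3 is a weighted form of the logarithmic design of Kiefer and Wolfowitz (1960). Li et al. (2024) used such a design for tabular exploration.

**Theorem 3.2 (Cost of AX).** Under Assumption 2.1, Algorithm 2 takes
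$$O\!\left(\frac{LAD}{\beta\varepsilon^2}\,\ln(e|\mathcal S|)\,\ln^2\frac2\varepsilon\,\ln^2\frac1\delta\right)$$
steps, and its output is $(\varepsilon,\beta,L)$-correct with probability at least $1-\delta$. If $\beta<1/S_{(1+\varepsilon)L}$, then on the same event one can take $B=\emptyset$, and $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S^\to_{(1+\varepsilon)L}$.

Small $\beta$ therefore recovers the original AX objective. Much larger $\beta$ is enough in the basic example of polynomial growth.

Let the states be the points $x\in\mathbb N^d$ whose coordinate sum $|x|$ is at most $k_{\max}$, with $s_0=0$. At each $x$ with $|x|<k_{\max}$, each coordinate has an action that increments it with probability $1/2$ and otherwise does nothing. All other actions are arbitrary, except that they never increase $|x|$. States and actions may carry arbitrary unknown labels. For $L=2k$ with an integer $1\le k\le k_{\max}$, we have $S_L=\binom{k+d}{d}$.

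**Corollary 3.3.** In this environment, let $\varepsilon\le1/d$ and $\beta=\alpha/(2L^2)$. With probability at least $1-\delta$, Algorithm 2 returns $(1+\varepsilon)$-optimal policies for a $1-\alpha$ fraction of $\mathcal S_L^\to$. It takes $\widetilde O(dL^3AD/(\alpha\varepsilon^2))$ steps, hiding logarithms of $k_{\max}$, $1/\varepsilon$ and $1/\delta$.

### 3.3 Multi-Goal SSP

Let $n=\max\{5,\lceil\log_2(1/\rho(s_0))\rceil\}$ and $I=n-4$. Let $J$ be the least integer $J\ge10$ with $J2^{-J}\le c\alpha\varepsilon^2/n$, where $c\le10^{-3}$ is an absolute constant fixed in Appendix D. For this algorithm set
$$\gamma=2^{-J},\qquad H=J\lceil2L\rceil,\qquad b=(8n+1)H.$$

For a run that stops at $g$ or after $H$ steps, let $f$ be its length if it reaches $g$, and $f=b$ otherwise. Let $\widehat\pi_g$ minimize $\bar{\mathbb E}f$ from every starting state, by backward induction.

A plan may *abort*, that is, stop and discard its final state. It *produces* a sub-probability measure $\mu$ if, under $\bar P$, it ends at $x$ without aborting with probability $\mu(x)$. A plan *started from* $\mu$ aborts immediately with probability $1-|\mu|$.

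Given a capacity $r:\mathcal S\to[0,\infty)$, define $\operatorname{Fill}(\mu,r)$ as follows. Among plans of duration $2H$ started from $\mu$, choose one whose final measure $\omega$ under $\bar P$ maximizes $|\omega\wedge r|$. Return $\omega\wedge r$. To produce this measure, run the chosen plan after the one producing $\mu$, and abort the excess mass at each final state.

> **Algorithm 3: Water-filling**
>
> *Design, given $\bar P$.*
>
> 1. Let $\mu_0$ be the point mass at $s_0$. For $i=1,\dots,I$, set $\mu_i=\operatorname{Fill}(\mu_{i-1},2^{n-i}\rho)$.
> 2. Let $r_1=\rho/16$. For $j=1,\dots,J$, set $\nu_j=\operatorname{Fill}(\mu_I,r_j)$ and $r_{j+1}=r_j-\nu_j$.
> 3. The plan $\Pi(\bar P)$ picks one of $\mu_1,\dots,\mu_I,\nu_1,\dots,\nu_J$ uniformly and runs the plan producing it. Unless it aborts, it then flips a fair coin. On heads it takes one uniformly random action. On tails it draws $g\sim\rho$ and runs $\widehat\pi_g$.
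>
> *Learning.* Run Confirm with $\zeta=\gamma/(20\kappa A(I+J))$. The output policy $\pi_g$ first runs $\widehat\pi_g$. Until $g$ is reached, it repeats the following *trial*: reset, run the plan producing $\mu_I$, and run $\widehat\pi_g$ unless that plan aborts.

**Theorem 3.4 (Cost of multi-goal SSP).** Suppose that Assumption 2.1 holds and an $(L,\kappa)$-routing exists. Algorithm 3 takes
$$O\!\left(\frac{L\kappa AD}{\alpha\varepsilon^2}\,n^3\ln^3\frac{n}{\alpha\varepsilon}\,\ln^2\frac1\delta\right)$$
steps. With probability at least $1-\delta$:

1. For a set of goals of $\rho$-measure at least $1-\alpha$, we have $\max_{s\in\mathcal S}V_g^{\pi_g}(s)=O(Ln\ln\frac n{\alpha\varepsilon})$.
2. For every $(L,\kappa)$-routing $\sigma$,
$$\Pr_{s,g\sim\rho}\big[V_g^{\pi_g}(s)\le V_g^{\sigma_{s,g}}(s)+\varepsilon L\big]\ge1-\alpha.$$

For uniform $\rho$ we have $n=O(\log|\mathcal S|)$. A routing remains valid when states are relabeled or actions are added. The following examples may therefore contain arbitrary unknown traps.

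**Proposition 3.5.** Let $\rho$ be uniform, and delete any set of state–action pairs from the MDP.

1. If what remains has diameter at most $L$ and a state-transitive automorphism group, then some choice of its optimal policies is an $(L,L)$-routing.
2. If what remains is a product of $d$ MDPs, each with $k$ states and diameter at most $L_0$, and each action moves one factor, then a $(dL_0,dkL_0)$-routing exists.

## 4 Minimax Lower Bounds

**Theorem 4.1.** Let $\iota=\lceil\log_2(AD/\beta)\rceil$. Suppose that $A\ge3$, $D\ge\iota$, $L\ge8\iota$, $\varepsilon\le1/(16\iota)$ and $\beta\le1/(256\iota)$. There is a class with $\ln|\mathcal M|\le D$ for which the following holds. Any algorithm that is $(\varepsilon,\beta,L)$-correct with probability at least $0.9$ on every model takes
$$\Omega\!\left(\frac{LAD}{\beta\varepsilon^2\iota}\right)$$
expected steps on some model.

**Theorem 4.2.** Let $\iota=\lceil\log_2(\kappa AD/\alpha)\rceil$. Suppose that $A\ge3$, $D\ge\iota$, $L\ge8\iota$, $\kappa\ge2L$, $\varepsilon\le1/24$ and $\alpha\le1/64$. There are a distribution $\rho$ with $\rho(s_0)\ge1/2$ and a class with $\ln|\mathcal M|\le D$, all of whose models have an $(L,\kappa)$-routing, for which the following holds. Any algorithm that achieves conclusion 2 of Theorem 3.4 with probability at least $0.9$ on every model takes
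$$\Omega\!\left(\frac{L\kappa AD}{\alpha\varepsilon^2\iota^2}\right)$$
expected steps on some model.

**Proposition 4.3 (One goal is exponentially harder than most goals).** For every $d$ there is a class of $2^d$ models on $2^d+1$ states, with $A=d+2$, in which every model has a $(d+1,d+2)$-routing for uniform $\rho$. It has a goal $g^*$ with the following property. If an algorithm takes at most $T$ steps and, on every model, outputs with probability at least $1/2$ a policy with $V^\pi_{g^*}(s_0)\le T$, then $T\ge2^d/12$.

By Theorem 3.4, 99% of the goals in this class are learned in $\operatorname{poly}(d)$ steps.

### 4.1 Proof Sketch

Both theorems use a direct sum of the tree instances of Cai et al. (2022), which build on Domingues et al. (2021). The leaves form about $D/\iota$ blocks of size $m$. Each block has its own goal and one slightly better state–action pair. Finding this pair takes $\Omega(mA/\varepsilon^2)$ attempts, each of cost $\Omega(L)$. An obstacle can excuse only a small fraction of the blocks when $m\approx1/\beta$. Optimal routes have congestion at most $\kappa$ when $m\approx\kappa/(\alpha\iota)$. Appendix E gives the full proofs.

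## 5 Conclusion

With an arbitrary model class, the number of states in the rate $LSA/\varepsilon^2$ is replaced by the description length of the class times a measure of the bottlenecks to be crossed. This holds for both AX and multi-goal SSP, and it is tight up to logarithms.

The results are statistical: the algorithms enumerate states and models. They assume realizability and unit costs. They also do not improve the tabular bounds, since the class of all kernels has description length of order $|\mathcal S|^2A$. Oracle-efficient and value-based versions remain open.

## References

- Aldous, D. and Vazirani, U. "Go with the winners" algorithms. FOCS, 1994.
- Amortila, P., Foster, D. J. and Krishnamurthy, A. Scalable online exploration via coverability. ICML, 2024.
- Bertsekas, D. P. and Tsitsiklis, J. N. An analysis of stochastic shortest path problems. *Math. Oper. Res.*, 1991.
- Cai, H., Ma, T. and Du, S. Near-optimal algorithms for autonomous exploration and multi-goal stochastic shortest path. ICML, 2022.
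- Chen, F., Mei, S. and Bai, Y. Unified algorithms for RL with decision-estimation coefficients. arXiv, 2022.
- Chen, L., Tirinzoni, A., Lazaric, A. and Pirotta, M. Layered state discovery for incremental autonomous exploration. ICML, 2023.
- Domingues, O. D., Ménard, P., Kaufmann, E. and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- Foster, D. J., Kakade, S. M., Qian, J. and Rakhlin, A. The statistical complexity of interactive decision making. arXiv, 2021.
- Hazan, E., Kakade, S. M., Singh, K. and Van Soest, A. Provably efficient maximum entropy exploration. ICML, 2019.
- Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- Jacod, J. and Shiryaev, A. N. *Limit Theorems for Stochastic Processes*. Springer, 2003.
- Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM, 2009.
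- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. E. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Li, G., Yan, Y., Chen, Y. and Fan, J. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.
- Lim, S. H. and Auer, P. Autonomous exploration for navigating in MDPs. COLT, 2012.
- Pong, V., Dalal, M., Lin, S., Nair, A., Bahl, S. and Levine, S. Skew-Fit: State-covering self-supervised reinforcement learning. ICML, 2020.
- Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- Sinclair, A. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.*, 1992.
- Tarbouriech, J., Pirotta, M., Valko, M. and Lazaric, A. Improved sample complexity for incremental autonomous exploration in MDPs. NeurIPS, 2020.
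- Tarbouriech, J., Domingues, O. D., Ménard, P., Pirotta, M., Valko, M. and Lazaric, A. Adaptive multi-goal exploration. AISTATS, 2022.
- Valiant, L. G. A scheme for fast parallel communication. *SIAM J. Comput.*, 1982.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N. and Kakade, S. M. The role of coverage in online reinforcement learning. ICLR, 2023.
- Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.
- Zhu, H. and Zhang, A. Provably efficient offline goal-conditioned reinforcement learning with general function approximation and single-policy concentrability. NeurIPS, 2023.

## A Basic Properties of the Hellinger Distance

For $0\le f\le b$, the triangle inequality for the vectors $\sqrt{fp}$ and $\sqrt{fq}$ gives
$$\big|\sqrt{\mathbb E_pf}-\sqrt{\mathbb E_qf}\big|\le\sqrt{2b}\,h(p,q).\tag{1}$$
In particular, every event $E$ satisfies
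$$p(E)\le2q(E)+4h^2(p,q).\tag{2}$$
We also use that total variation distance is at most $\sqrt2\,h$.

For two kernels $Q,Q'$, put $\xi(s,a)=h^2(Q_{s,a},Q'_{s,a})$. Along a run of a plan of duration $T$, let $\xi_t=\xi(s_t,a_t)$, with $\xi_t=0$ after stopping. Let $\Lambda_t=\sum_{u\le t}\xi_u$ and $\Lambda=\Lambda_T$.

Inequalities of the next kind are known (Jacod and Shiryaev, 2003; Jayram, 2009). We prove the form that we need.

**Lemma A.1.** Let $m=\mathbb E_Q^\pi[\Lambda\wedge1]$ and $h^2=h^2(\mathbb P_Q^\pi,\mathbb P_{Q'}^\pi)$. Then $m/10\le h^2\le22m$.

*Proof.* Work under $Q$. Let $Z_t$ be the square root of the likelihood ratio of $Q'$ to $Q$ on the first $t$ transitions. Its conditional mean given the past is $Z_{t-1}(1-\xi_t)$, and $Z_t^2$ is a supermartingale. Also $h^2=1-\mathbb EZ_T$. So every stopping time $\theta\le T$ satisfies
$$u_\theta:=1-\mathbb EZ_\theta=\mathbb E\sum_{t\le\theta}Z_{t-1}\xi_t\le h^2,
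\qquad \mathbb E(Z_\theta-1)^2\le2u_\theta .$$

For the lower bound, stop when $Z_t<1/2$. By the second inequality, this happens with probability at most $8h^2$. If it never happens, then $\Lambda\le2\sum_tZ_{t-1}\xi_t$. Hence $m\le10h^2$.

For the upper bound, let $\theta$ be the first time that $Z_t>2$ or $\Lambda_t\ge1$, or $T$ if there is none. Since $\Lambda_\theta\le2(\Lambda\wedge1)$, we have $u_\theta\le4m$. Using $z\le2(z-1)^2$ for $z\ge2$,
$$h^2-u_\theta\le\mathbb E[Z_\theta;\theta<T]\le2\mathbb E(Z_\theta-1)^2+2\Pr(\Lambda\ge1)\le4u_\theta+2m.$$
Thus $h^2\le22m$. ∎

By symmetry, $m$ may be computed under either kernel.

## B Analysis of the Confirm Procedure

*Proof of Lemma 3.1.* The number of episodes is $(R+1)K$, which is as claimed.

**Aggregation.** Let $u_k=\mathbb E_{Q\sim q_k}h^2(\mathbb P_Q^{\pi^k},\mathbb P_P^{\pi^k})$, and
$$W_k=\frac1{|\mathcal M|}\sum_{Q\in\mathcal M}\prod_{i\le k}\sqrt{\mathbb P_Q^{\pi^i}(o_i)/\mathbb P_P^{\pi^i}(o_i)}\ \ge\ \frac1{|\mathcal M|}.$$
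The conditional mean of $W_k$ is $W_{k-1}(1-u_k)$. So $W_K\exp(\sum_ku_k)$ has mean at most one. By Markov's inequality, $\sum_ku_k\le D'$ with probability at least $1-\delta/3$.

**The median.** Fix $k$ and $(s,a)$, and put $r=\operatorname{rad}(P_{s,a})$. The balls of radius $r$ around $P_{s,a}$ and $(\bar P_k)_{s,a}$ both have $q_k$-mass above $1/2$. They intersect, so their centers are within distance $2r$. By minimality of $r$, a kernel $Q\sim q_k$ has $h(Q_{s,a},P_{s,a})\ge r$ with probability at least $1/2$.

Let $\xi,\Lambda$ refer to the pair $(P,\bar P_k)$, and $\xi^Q,\Lambda^Q$ to the pair $(P,Q)$. We have shown that $\xi^Q(s,a)\ge\xi(s,a)/4$ with probability at least $1/2$.

Fix a trajectory with $\Lambda>0$. Let $y_Q\in[0,1]$ be the fraction of $\Lambda$ contributed by steps with $\xi_t^Q\ge\xi_t/4$. Then $\mathbb E_{Q\sim q_k}y_Q\ge1/2$ and $\Lambda^Q\wedge1\ge y_Q(\Lambda\wedge1)/4$. Therefore
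$$\Lambda\wedge1\le8\,\mathbb E_{Q\sim q_k}[\Lambda^Q\wedge1].$$
Take expectations under $P$ and apply both sides of Lemma A.1:
$$\mathcal E_k:=h^2(\mathbb P_P^{\pi^k},\mathbb P_{\bar P_k}^{\pi^k})\le1760\,u_k.$$

**Selection.** At least half of the indices have $\mathcal E_k\le3520D'/K$. One of them is drawn with probability at least $1-\delta/3$.

Consider a kernel whose law under $\pi^k$ is at squared Hellinger distance $y$ from the true law. By Markov's inequality for the square root of the likelihood ratio, it is at least as likely as $P$ on $K$ episodes with probability at most $(1-y)^K$. A union bound shows that, with probability at least $1-\delta/3$, every drawn $\widetilde P_k$ has $y\le D'/K$. By the triangle inequality, the selected index satisfies
$$\sqrt{\mathcal E_k}\le(\sqrt{3520}+2)\sqrt{D'/K}\le\sqrt\zeta.\qquad∎$$

In Appendices C and D we work on the event of Lemma 3.1. There $\xi$ and $\Lambda$ refer to $P$ and the returned kernel $\bar P$.

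## C Proof of Theorem 3.2

*Proof idea.* We let $B$ consist of the listed states that are badly predicted. Its harmonic weight is small. The optimality condition for $\pi_{\log}$ then shows that $\bar P$ is accurate for all policies restricted on $\mathcal K\setminus B$. So the list cannot have missed a state reachable by such a policy.

**Lemma C.1 (Transfer of values).** Let $Q,Q'$ be kernels with RESET, let $g\ne s_0$, and suppose that $v=V^*_{X,g}(s_0)$ is finite under $Q$. Let $\pi$ follow a corresponding optimal stationary policy from $s_0$, stopping at $g$ or after $T=k_0\lceil4v\rceil$ steps. Then $\pi$ fails under $Q$ with probability at most $2^{-k_0}$. If $h^2(\mathbb P_Q^\pi,\mathbb P_{Q'}^\pi)\le\eta$, then repeating $\pi$ with resets reaches $g$ under $Q'$ in expected time at most $(1+\varepsilon/3)v$.

*Proof.* Under $Q$, the stationary policy has value at most $v+1\le2v$ from every state. Each block of $\lceil4v\rceil$ steps therefore fails with probability at most $1/2$. This proves the first claim.

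Let $f$ be the length of the run on success, and $T+1+2v$ on failure. Then $f\le6k_0v$ and $\mathbb E_Qf\le v+2v2^{-k_0}\le(1+\varepsilon/12)v$. By (1),
$$\mathbb E_{Q'}f\le v\big(1+\varepsilon/24+\sqrt{12k_0\eta}\big)^2=v(1+\varepsilon/8)^2\le(1+\varepsilon/3)v\le2v.$$
So the failure probability $p$ under $Q'$ is below one. The repeated policy has value $(\mathbb E_{Q'}f-2vp)/(1-p)$, which is at most $\mathbb E_{Q'}f$. ∎

**Step 1: the design.** The vectors $\mu^\pi$ of plans of duration $2H$ from $s_0$ form a polytope. Under $\bar P$, each $\pi_i$ reaches $x_i$ within $H$ steps with probability at least $1/2$. So the maximizer $\mu=\mu^{\pi_{\log}}$ exists and is positive on all pairs $(x_i,a)$.

Define a reward by $r(x_i,a)=1/(i\mu(x_i,a))$, with $r=0$ outside $\mathcal K$. Put $W=A\phi\le A\ln(e|\mathcal S|)$. First-order optimality gives
$$\bar{\mathbb E}^\pi\sum_tr(s_t,a_t)\le W\quad\text{for every plan of duration }2H\text{ from }s_0.\tag{3}$$

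A plan of duration $H$ from $x_i$ collects expected reward at most $2W$, because it can be run after $\pi_i$. The same holds from any state, since no reward is collected before the first visit to $\mathcal K$. Splitting into halves, a plan of duration $2H$ from any state collects at most $4W$.

**Step 2: the obstacle.** From $h^2(\Pi(\bar P))\le\zeta$ and Lemma A.1,
$$\sum_i\frac{h^2(\pi_i)}i\le2\phi\zeta,\qquad\bar{\mathbb E}^{\pi_{\log}}[\Lambda\wedge1]\le20\zeta.$$
Let $\mu'(x,a)$ be the expected number of plays of $(x,a)$ by $\pi_{\log}$ under $\bar P$ at times $t$ with $\Lambda_{t-1}<1$. The error accumulated at these times is at most $2(\Lambda\wedge1)$. Later times occur with probability at most $20\zeta$, and then yield conditional expected reward at most $4W$. Hence
$$\sum_{x,a}\mu'\xi\le40\zeta,\qquad\sum_{x,a}(\mu-\mu')r\le80W\zeta.$$

Put $x_i$ in $B$ if any of the following holds:

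- (a) $h^2(\pi_i)>\eta$;
- (b) $\mu'(x_i,a)<\mu(x_i,a)/2$ for some $a$;
- (c) $\mu'(x_i,a)\xi(x_i,a)>\eta/(44Wi)$ for some $a$.

A state of type (b) contributes more than $1/(2i)$ to $\sum(\mu-\mu')r$. Summing over the three types,
$$\sum_{x_i\in B}\frac1i\le\frac{2\phi\zeta}\eta+160W\zeta+\frac{1760W\zeta}\eta\le\frac{2000W\zeta}\eta\le\frac\beta2.$$
Consequently $s_0\notin B$, and
$$|B\cap X_i|\le\beta i/2\quad\text{for every }i.\tag{4}$$

**Step 3: accuracy outside the obstacle.** By (a) and Lemma C.1,
$$V_{x_i}^{\pi_{x_i}}(s_0)\le(1+\varepsilon/3)v_i\quad\text{for }x_i\notin B.\tag{5}$$

By (b) and (c), $\xi(x,a)\le\eta\,r(x,a)/(22W)$ for all $x\in\mathcal K\setminus B$ and all $a$. Also $\xi(x,\mathrm{RESET})=0$ for every $x$. So by (3), any plan of duration $2H$ from $s_0$ that is restricted on $\mathcal K\setminus B$ has $\bar{\mathbb E}\Lambda\le\eta/22$. By Lemma A.1 it has $h^2\le\eta$. Lemma C.1, now with $Q=P$ and $Q'=\bar P$, gives for $X\subseteq\mathcal K\setminus B$ and $\ell\le L$
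$$V^*_{X,g}(s_0)\le\ell\quad\Longrightarrow\quad\bar V^*_{X,g}(s_0)\le(1+\varepsilon/3)\ell.\tag{6}$$

**Step 4: correctness.** Fix $\ell\le L$. Let $j$ be the largest index with $v_1,\dots,v_j\le(1+\varepsilon/3)\ell$. By construction of the list, every $g\notin X_j$ satisfies
$$\bar V^*_{X_j\setminus B,g}(s_0)\ge\bar V^*_{X_j,g}(s_0)>(1+\varepsilon/3)\ell.$$
By (6), $V^*_{X_j\setminus B,g}(s_0)>\ell$. Hence $\mathcal S_\ell^\to(B)\subseteq X_j$.

Since $(1+\varepsilon/3)^2\le1+\varepsilon$, (5) gives $X_j\setminus B\subseteq\mathcal K_{(1+\varepsilon)\ell}$. By (4), $|B\cap X_j|\le\beta j/2\le\beta|X_j\setminus B|$. Both conditions of Definition 2.3 follow.

Now suppose that $\beta<1/S$, where $S=S_{(1+\varepsilon)L}$. By (4), none of the first $\min(N,S+1)$ listed states is in $B$. The policy for $x_i$ is restricted on $X_{i-1}$, so (5) and induction put all these states in $\mathcal S^\to_{(1+\varepsilon)L}$. This forces $N\le S$. Thus $B=\emptyset$, and the stated inclusions hold.

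Each episode takes at most $2H+1$ steps, so Lemma 3.1 gives the cost. ∎

*Proof of Corollary 3.3.* One step increases $|x|$ by at most $1/2$ in expectation. So the optimal cost of reaching $x$ is $2|x|$, and any monotone path attains it. As $\varepsilon\le1/d$,
$$|\mathcal K_{(1+\varepsilon)2j}|\le\binom{\lfloor(1+\varepsilon)j\rfloor+d}d\le e\binom{j+d}d.$$

Consider Pólya's urn, which starts at $0$ and increments coordinate $i$ with probability $(x_i+1)/(|x|+d)$. After $j$ steps it is uniform on the $\binom{j+d-1}{d-1}$ states with $|x|=j$. If it first meets $B$ at step $j$, it does so in $\mathcal S^\to_{2j}(B)\cap B$. This has probability at most $e\beta(j+d)/d$. So it meets $B$ within $k$ steps with probability at most $e\beta k(k+1)\le\alpha$.

In each level $j\le k$, at least a $1-\alpha$ fraction of the states therefore have a monotone path that avoids $B$. These states lie in $\mathcal S^\to_{2j}(B)\setminus B$, and so are mastered at radius $(1+\varepsilon)2j$. The cost follows from $\ln|\mathcal S|\le d\ln(k_{\max}+1)$. ∎

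## D Proof of Theorem 3.4

Call $U=\{x:\omega(x)\ge r(x)\}$ the *saturated set* of $\operatorname{Fill}(\mu,r)$.

**Lemma D.1.** Under $\bar P$, any plan of duration $2H$ started from $\mu$ visits $\mathcal S\setminus U$ with probability at most $|\operatorname{Fill}(\mu,r)|$.

*Proof.* Stop the plan at its first visit outside $U$, and let $\omega'$ be its final measure. The mixture $\omega_t=(1-t)\omega+t\omega'$ is feasible. On $U$ we have $\omega_t\wedge r\ge(1-t)r$. For small $t>0$ we have $\omega_t<r$ outside $U$. So optimality gives
$$|\omega\wedge r|\ge|\omega_t\wedge r|\ge(1-t)|\omega\wedge r|+t\,\omega'(\mathcal S\setminus U).\qquad∎$$

Fix any $(L,\kappa)$-routing $\sigma$, and cut its routes off after $H$ steps. Applying Markov's inequality to blocks of $\lceil2L\rceil$ steps shows that each route fails under $P$ with probability at most $\gamma$. Below, the constants in $O(\cdot)$ are absolute and do not depend on $c$.

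**Step 1: what the design certifies.** Let $\chi=\sum_{i=1}^I\mu_i+\sum_{j=1}^J\nu_j$ and $\xi(x)=\max_a\xi(x,a)$. Write $\widehat\pi_{s,g}$ for $\widehat\pi_g$ started at $s$. Lemma A.1 gives $\bar{\mathbb E}^{\Pi(\bar P)}[\Lambda\wedge1]\le10\zeta$. Keep only the error of the random action, or only that of the final run of $\widehat\pi_g$. Using Lemma A.1 again in the second case, we obtain
$$\kappa\sum_x\chi(x)\xi(x)\le\gamma,\qquad\sum_s\chi(s)\,\mathbb E_{g\sim\rho}h^2(\widehat\pi_{s,g})\le22\gamma.\tag{7}$$

Suppose that $\mu\le\lambda\rho$, and that $\chi\ge\theta\rho$ on a set $U$. The *escape plan* for $(\mu,U)$ starts from $\mu$, follows $\sigma$ toward a goal drawn from $\rho$, and stops as soon as it is outside $U$. By the congestion bound and (7),
$$\mathbb E_P\Lambda\le\lambda\kappa\sum_{x\in U}\rho(x)\xi(x)\le\lambda\gamma/\theta.$$
By Lemma A.1 and (2), any event $E$ for this plan satisfies
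$$\mathbb P_P(E)\le2\mathbb P_{\bar P}(E)+88\lambda\gamma/\theta,\tag{8}$$
and the same holds with $P$ and $\bar P$ exchanged.

**Step 2: spreading keeps half of the mass.** Let $\lambda_i=2^{n-i}$, and let $U_i$ be the saturated set of the call defining $\mu_i$. Then $\mu_{i-1}\le2\lambda_i\rho$, and $\mu_i=\lambda_i\rho$ on $U_i$. In particular $\rho(U_i)\le1/\lambda_i$.

Under $P$, the escape plan for $(\mu_{i-1},U_i)$ starts and stays in $U_i$ with probability at most $1/\lambda_i+\gamma$. By (8), this probability under $\bar P$ is at most $2/\lambda_i+178\gamma$. Lemma D.1 gives
$$|\mu_i|\ge|\mu_{i-1}|-2/\lambda_i-178\gamma.$$
Since $\lambda_I=16$ and $\gamma\le1/(1000n)$, summing yields
$$|\mu_I|\ge1/2,\qquad\mu_I\le16\rho.\tag{9}$$

**Step 3: covering the goals.** The saturated set of the call defining $\nu_j$ is $U'_j=\{x:r_{j+1}(x)=0\}$. On this set $\chi\ge\rho/16$. Put $y_j=1-\rho(U'_j)$ and $y_0=1$. Then $|\nu_j|\le|r_j|\le y_{j-1}/16$.

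Under $P$, the escape plan for $(\mu_I,U'_j)$ leaves $U'_j$ with probability at least $|\mu_I|(1-\gamma)y_j\ge y_j/4$. By (8) and Lemma D.1,
$$y_j/4\le2|\nu_j|+O(\gamma)\le y_{j-1}/8+O(\gamma).$$
Hence $y_j\le2^{-j}+O(\gamma)$. For $U=U'_J$ this gives
$$1-\rho(U)=O(\gamma),\qquad|\nu_J|=O(\gamma).\tag{10}$$

**Step 4: covering the routes.** Let $p$ be the probability under $P$ that the route between independent $s,g\sim\rho$ visits $\mathcal S\setminus U$. We use a random intermediate state, as in Valiant (1982). Start from $\mu_I$ and follow $\sigma$ toward $s\sim\rho$. On arrival, follow $\sigma_{s,g}$ with $g\sim\rho$. Stop as soon as the state is outside $U$.

This plan has duration $2H$. Under $P$ it leaves $U$ with probability at least $p/4$, and it takes at most $17\kappa\rho(x)$ expected actions at any $x$. The derivation of (8) therefore applies with $\lambda=17$ and $\theta=1/16$. With Lemma D.1 and (10), we get $p/4\le2|\nu_J|+O(\gamma)=O(\gamma)$. Thus
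$$\mathbb E_{s,g}\,\mathbb E_P^{\sigma_{s,g}}[\Lambda\wedge1]\le p+\kappa\sum_{x\in U}\rho(x)\xi(x)=O(\gamma).$$
Also, (7) and (10) give $\mathbb E_{s,g}h^2(\widehat\pi_{s,g})\le1-\rho(U)+16\cdot22\gamma=O(\gamma)$. Define
$$\Psi(s,g)=h^2(\sigma_{s,g})+h^2(\widehat\pi_{s,g}).$$
By Lemma A.1, $\mathbb E_{s,g}\Psi\le C_1\gamma$ for an absolute constant $C_1\ge1$.

**Step 5: the output policies.** Let $\psi=\varepsilon^2L/(200b)$. We have $800L\le b\le27nJL$, so $b\gamma\le27c\alpha\varepsilon^2L$. Choosing $c=1/(10800C_1)$ ensures that
$$\mathbb E_{s,g}\Psi\le\alpha\psi/2,\qquad b\gamma\le\varepsilon L/2.$$

Let $v=V_g^{\sigma_{s,g}}(s)\le L$ be the cost of the uncut route. Then $\mathbb E_P^{\sigma_{s,g}}f\le v+b\gamma\le2L$. Apply (1), then the optimality of $\widehat\pi_g$ in $\bar P$, then (1) again:
$$\big(\mathbb E_P^{\widehat\pi_{s,g}}f\big)^{1/2}\le\sqrt{v+b\gamma}+2\sqrt{b\Psi(s,g)}.$$
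Squaring gives
$$\mathbb E_P^{\widehat\pi_{s,g}}f\le v+\varepsilon L/2+4\sqrt{2Lb\Psi(s,g)}+4b\Psi(s,g).\tag{11}$$
The right side is at most $v+\varepsilon L$ when $\Psi(s,g)\le\psi$.

Call $g$ *good* if $\mathbb E_{s\sim\rho}\Psi(s,g)\le\psi$. Good goals have measure at least $1-\alpha/2$. For a good goal, (11) and Jensen's inequality give $\mathbb E_s\mathbb E_P^{\widehat\pi_{s,g}}f\le2L$. So $\widehat\pi_g$ fails from $s\sim\rho$ with probability at most $2L/b\le1/400$.

The plan producing $\mu_I$ is an initial segment of a component of $\Pi(\bar P)$ of weight $1/(I+J)$. So it has $h^2\le\gamma/20$, and its outcomes under $P$ and $\bar P$ are within total variation $1/100$. By (9), a trial for a good goal succeeds under $P$ with probability at least
$$\frac12-\frac{16}{400}-\frac1{100}\ge\frac14.$$
A trial takes at most $2nH$ steps, so the trials take at most $8nH=b-H$ steps in expectation. For good $g$ and every $s$, it follows that
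$$V_g^{\pi_g}(s)\le\mathbb E_P^{\widehat\pi_{s,g}}f\le b.$$

This proves conclusion 1. Conclusion 2 follows from (11), since pairs with $\Psi>\psi$ have measure at most $\alpha/2$. The event of Lemma 3.1 does not depend on $\sigma$, so the conclusion holds for all routings on that event.

Finally, minimality of $J$ gives $J=O(\ln\frac n{\alpha\varepsilon})$ and $1/\gamma=O(nJ/(\alpha\varepsilon^2))$. Each episode takes at most $2nH$ steps, and Lemma 3.1 gives the cost. ∎

*Proof of Proposition 3.5.* In case 1, choose uniformly among the optimal actions at each step. This routing is invariant under automorphisms, so all states carry the same load. The loads sum to at most $L$.

In case 2, move the factors to their targets one after another, each by an optimal policy. While factor $i$ moves, the other coordinates are uniform and independent of its trajectory. This phase puts load at most $L_0k^{-(d-1)}=kL_0\rho(x)$ on any state $x$. There are $d$ phases. ∎

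## E Analysis of the Lower Bounds

**The hard MDPs.** Let $G\ge1$ and $m\ge8$ be powers of two. Take a complete binary tree with root $s_0$ and depth $t=\log_2(Gm)$. The $G$ subtrees rooted at depth $\log_2G$ divide the leaves into blocks of size $m$. Add goals $g_1,\dots,g_G$, from which every action leads to $s_0$.

At an internal node of depth $j$, each non-RESET action targets a child, and both children are targeted by some action. The action moves to its child with probability $1/w_j$ and otherwise stays, where $w_j\ge1$. Put $w=1+\sum_{j<t}w_j$.

A non-RESET action at a leaf is an *attempt*. An attempt in block $i$ leads to $g_i$ with probability $1/2$, and otherwise to $s_0$. For one pair $\theta_i$ among the $N_0=m(A-1)\ge16$ pairs of the block, the success probability is instead $q=1/2+\Delta$, where $0<\Delta\le1/4$.

The class consists of all choices of $\theta=(\theta_1,\dots,\theta_G)$, so $\ln|\mathcal M|=G\ln N_0$. Repeated attempts at $\theta_i$ reach $g_i$ at cost $v^*=w/q\le2w$. The *path of block $i$* runs from $s_0$ to the leaf of $\theta_i$ and then to $g_i$.

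**Lemma E.1.** Suppose that, on every model, an algorithm takes at most $T$ expected steps, and with probability at least $0.9$ achieves $V_{g_i}^{\pi_{g_i}}(s_0)\le v^*+w\Delta/2$ for at least $3G/4$ indices $i$. Then $T=\Omega(wGmA/\Delta^2)$.

*Proof.* Give a node of depth $j$ the potential $\sum_{u<j}w_u$, and give the goals potential zero. Each step increases the potential plus $w$ times the number of attempts by at most one in expectation. So for any run from $s_0$,
$$w\,\mathbb E[\text{attempts}]\le\mathbb E[\text{steps}].\tag{12}$$

Let $p_i(z)$ be the probability that the first attempt of $\pi_{g_i}$ in block $i$ uses the pair $z$, or zero if no such policy is output. It depends only on the policy and on $\theta_{-i}$. If the policy has finite value, that attempt fails with probability $1-q+\Delta(1-p_i(\theta_i))$. At least $1/q$ further attempts are then needed in expectation. By (12),
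$$V_{g_i}^{\pi_{g_i}}(s_0)\ge v^*+w\Delta\big(1-p_i(\theta_i)\big).$$
So each successful index has $p_i(\theta_i)\ge1/2$.

Let $n_0=80T/(wG)$. Set $Y_i(z)=p_i(z)$ if the algorithm stops after at most $n_0$ attempts in block $i$, and $Y_i(z)=0$ otherwise. By (12), with probability at least $0.95$ it makes at most $20T/w$ attempts. In that case at most $G/4$ blocks receive more than $n_0$ attempts. So on every model,
$$\frac1G\sum_i\mathbb E\,Y_i(\theta_i)\ge0.85\cdot\frac12\cdot\frac12>0.21.\tag{13}$$

Fix $i$ and $\theta_{-i}$, and halt the algorithm just before it exceeds $n_0$ attempts in block $i$. This does not change $Y_i$. Let $\mathbb E_z$ refer to $\theta_i=z$, and $\mathbb E_0$ to the model with no special pair in block $i$. Let $n_z$ count the attempts at $z$.

By the chain rule, the KL divergence from the null law to the law with $\theta_i=z$ is $\mathbb E_0[n_z]\operatorname{kl}(1/2,q)\le4\Delta^2\mathbb E_0[n_z]$. Pinsker's inequality gives
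$$\mathbb E_zY_i(z)\le\mathbb E_0Y_i(z)+\Delta\sqrt{2\,\mathbb E_0n_z}.$$
We have $\sum_zY_i(z)\le1$ and $\sum_zn_z\le n_0$. So the average over $z$ is at most $1/16+\Delta\sqrt{2n_0/N_0}$. Averaging over $i$ and $\theta_{-i}$ and comparing with (13) gives $n_0=\Omega(N_0/\Delta^2)$. ∎

*Proof of Theorem 4.1.* Let $G$ and $m$ be the largest powers of two not exceeding $D/\iota$ and $1/(24\beta)$, respectively. Then $m\ge8$, $t<\iota$ and $\ln|\mathcal M|\le D$. Set $\Delta=4\varepsilon$, $w=L/2$, and $w_j=u:=(w-1)/t\ge1$ for all $j$. Then $v^*\le L$.

Let $B$ witness a correct output. If the path of block $i$ avoids $B$, then $g_i\in\mathcal S^\to_{v^*}(B)\setminus B$. Its policy then costs at most $(1+\varepsilon)v^*\le v^*+w\Delta/2$. We count the other blocks by the first state of $B$ on their path.

- Suppose that this state has depth $j\le\log_2G$. It lies in $\mathcal S^\to_{ju}(B)\cap B$. Since $\varepsilon j<1$, only nodes of depth at most $j$ can be reached in expected time $(1+\varepsilon)ju$. So there are at most $\beta2^{j+1}$ such states, each on $G2^{-j}$ paths. These depths account for at most $2\beta G\iota\le G/8$ blocks.
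- Any deeper first state, including a goal, lies on only one path and belongs to $\mathcal S_L^\to(B)\cap B$. There are at most $\beta|\mathcal S|\le3\beta mG\le G/8$ of them.

So at least $3G/4$ goals meet the condition of Lemma E.1, which gives the bound. ∎

*Proof of Theorem 4.2.* Let $G$ and $m$ be the largest powers of two not exceeding $D/\iota$ and $\kappa/(128\alpha\iota)$, respectively. Again $m\ge8$, $t<\iota$ and $\ln|\mathcal M|\le D$. Set $\Delta=6\varepsilon$, $w=(L-1)/2$, $w_0=w-t\ge1$, and $w_j=1$ for $j\ge1$.

Let $\rho$ give mass $8\alpha/G$ to each goal and $2^{-j}/(4t)$ to each node of depth $j\ge1$. The remaining mass, at least $1/2$, goes to $s_0$.

To route between distinct states, first reset if the start is not $s_0$, and then descend to the target. For the target $g_i$, make repeated attempts at $\theta_i$. The expected remaining time is always at most $1+2w=L$.

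The load at $s_0$ is at most $L\le\kappa\rho(s_0)$, and the load at a goal is at most its mass. A node $x$ of depth $j\ge1$ lies on at most $mG2^{-j}$ block paths, and each route to a goal makes at most two descents in expectation. Counting routes that start at $x$, routes to tree nodes below $x$, and routes to goals, its load is at most
$$\rho(x)+\frac{2^{-j}}4+16\alpha m2^{-j}=(1+t+64\alpha mt)\rho(x)\le\kappa\rho(x).$$
So this is an $(L,\kappa)$-routing.

Each pair $(s_0,g_i)$ has mass at least $4\alpha/G$. Conclusion 2 therefore forces cost at most $v^*+\varepsilon L\le v^*+w\Delta/2$ for at least $3G/4$ goals. Lemma E.1 gives the bound. ∎

*Proof of Proposition 4.3.* The states are $\{0,1\}^d\cup\{g^*\}$, with $s_0=0$. The actions are the $d$ bit flips, a probe, and RESET. In model $z\in\{0,1\}^d$, probing at $z$ leads to $g^*$, and probing at any other cube state does nothing. Every action at $g^*$ leads to $s_0$.

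Route by correcting bits in order, entering $g^*$ through $z$ and leaving it through $s_0$. Routes have length at most $d+1$. By symmetry, the routes between cube states put load at most $d/|\mathcal S|$ on each state. The other routes have total mass at most $2/|\mathcal S|$ and act at most once at each state. This is a $(d+1,d+2)$-routing.

Run the algorithm, reset, and run its policy for $2T$ steps. This finds $g^*$ with probability at least $1/4$, using at most $3T$ probes. Until $g^*$ is found, the observations only exclude the probed states. For uniform $z$ the success probability is therefore at most $3T/2^d$. Hence $T\ge2^d/12$. ∎
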